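# Separable Estimation in Tensor Gaussian Graphical Models with Corrupted Fibers, Slabs and Patches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Min, Mai & Zhang (2022) showed that each sparse precision matrix of a tensor normal model can be estimated on its own, with squared Frobenius error of order $(p_m+s_m)\log p_m/(np_{-m})$. Their theorem needs every entry to be recorded correctly. We extend it to data in which an adversary overwrites unknown sub-arrays, possibly in every sample. Up to a logarithm, the price of a corrupted set is at most its density times its description length. In particular, suppose that blocks of volume $b_l$ are overwritten with density $\varepsilon_l$, for several block shapes at once. Then one separable estimator has squared error of order
$$\frac{p_m+s_m\log(ep_m^2/s_m)}{np_{-m}}+p_m\sum_l\frac{\varepsilon_l^2\log^2(e/\varepsilon_l)}{b_l},$$
without knowing $s_m$ or the $\varepsilon_l$. A minimax lower bound matches this apart from the factors $\log^2(e/\varepsilon_l)$. On clean data the two bounds agree and sharpen the earlier rate. The gain is statistical: the estimator uses an exhaustive search.

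**Keywords:** Adversarial Corruption; Graphical Models; Kronecker Covariance; Minimax Rate; Tensor.

## 1 Introduction

Imaging and multichannel recording produce samples that are arrays in $\mathbb R^{p_1\times\cdots\times p_M}$. The tensor Gaussian graphical model describes their dependence by one precision matrix for each mode. The zeros of that matrix encode conditional independence along the mode.

Sparse estimation in this model has been studied for matrices (Leng & Tang 2012, Zhou 2014) and for tensors of higher order (He et al. 2014, Lyu et al. 2019). Min et al. (2022) proved that the modes can be treated separately. Their bound for mode $m$ depends only on its dimension $p_m$, its sparsity $s_m$ and the number $np_{-m}$ of its fibers. The other modes need not be sparse.

These guarantees assume clean data, whereas tensor recordings often fail in pieces. A loose electrode spoils one time series in one trial, a movement spoils all channels for a moment, and an occlusion spoils a patch of an image. Robust theory has concentrated on two extremes: corrupted samples (Chen et al. 2018) and corrupted single entries (Alqallaf et al. 2009, Loh & Tan 2018). The first gives no guarantee when every sample is damaged somewhere. The second ignores the clustering of the damaged entries.

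We prove a version of the theorem of Min et al. (2022) for corrupted sets of any shape, under the same eigenvalue condition. The adversary may inspect the data before choosing both the positions and the new values. The main consequence is that corruption in blocks of $b$ entries is, up to a logarithmic factor, $b$ times less harmful than scattered corruption of the same density. This holds whatever the orientation of the blocks, and also when several orientations overlap.

Section 2 sets up the model. Section 3 gives the estimator, the upper and lower bounds, and the relation to earlier work. Section 4 gives examples. All proofs are in the Supplementary Materials below.

## 2 Background and Problem Set-up

### 2.1 Notation

Let $p=\prod_kp_k$ and $p_{-m}=p/p_m$. The mode-$m$ matricization of a tensor $X_i$ is $X_{i(m)}\in\mathbb R^{p_m\times p_{-m}}$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The trace inner product is $\langle\cdot,\cdot\rangle$ and the entrywise product is $\circ$. Scalar functions act on matrices entry by entry, and $\operatorname{sign}(0)=1$.

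We fix a mode $m$ and put $d=p_m\ge2$ and $N=np_{-m}$. Two increasing functions appear throughout, both equal to zero at zero:
$$\psi(\delta)=\delta\log(e/\delta)\ \text{ on }[0,1],\qquad h(s)=s\log(ed^2/s)\ \text{ on }[0,d^2].$$

### 2.2 Tensor Gaussian Graphical Model with Corruption

Let $X_1,\ldots,X_n$ be independent centered normal tensors whose vectorizations have covariance $\Sigma_M^*\otimes\cdots\otimes\Sigma_1^*$. Collect their mode-$m$ fibers in
$$X=(X_{1(m)},\ldots,X_{n(m)})\in\mathbb R^{d\times N}.$$
Then $\operatorname{vec}(X)$ has covariance $\Psi\otimes\Sigma_m^*$, where $\Psi$ is the Kronecker product of $I_n$ and the other $M-1$ factors.

Each factor is determined only up to scale, so our target is
$$\Omega_m^*=\Omega(\Sigma_m^*),\qquad \Omega(\Sigma)=\sqrt d\,\Sigma^{-1}/\|\Sigma^{-1}\|_F .$$
This scaling keeps the eigenvalues of constant order. Min et al. (2022) scale to unit Frobenius norm, and in that convention all our squared errors are divided by $d$. Let $s(\Sigma)$ be the number of nonzero off-diagonal entries of $\Sigma^{-1}$, and put $s_m=s(\Sigma_m^*)$.

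A *cell* is a position $(j,t)$ of $X$. The *density* of a set $B$ of cells is the largest fraction of a row that it covers,
$$\delta(B)=\max_j|\{t:(j,t)\in B\}|/N .$$
Before seeing the data, we fix an integer $L\ge1$ and a *description length*. This is a function on nonempty sets of cells, with values in $[0,\infty]$, that satisfies
$$\sum_{B\neq\emptyset}e^{-\operatorname{len}(B)}\le1. \tag{1}$$
For example, one may take $\log|\mathcal F|$ on a family $\mathcal F$ of plausible sets and $\infty$ elsewhere. Define
$$\operatorname{cost}(B)=\psi\{\delta(B)\}\operatorname{len}(B),\qquad\operatorname{cost}(\emptyset)=0 .$$

We call $Y$ an *$\omega$-corruption* of $X$ if there are sets $B_1,\ldots,B_L$ such that
$$Y=X\text{ outside }\bigcup_lB_l,\qquad \delta\Big(\bigcup_lB_l\Big)\le\frac18,\qquad\max_l\operatorname{cost}(B_l)\le\omega .$$
Only $Y$ is observed. Some restriction on each row is necessary, since the variance of a completely overwritten row cannot be recovered.

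## 3 Proposed Method

### 3.1 The Separable Estimation Approach

We look for the cheapest way to explain $Y$ as a corruption of an array that behaves like clean data. The main task is to define such behavior.

Fix $C_1\in(0,1)$, and let $\mathcal C$ be the set of symmetric $d\times d$ matrices with spectrum in $[C_1,1/C_1]$. For $\Sigma\in\mathcal C$, let $\sigma_j=\Sigma_{jj}^{1/2}$, let $R$ be the correlation matrix, and let $T=(2/\pi)\arcsin R$. By Sheppard's formula, $T$ is the covariance of the signs of a fiber, whatever $\Psi$ is. The following objects depend on an integer $z\ge d$.

**Test matrices.** Let $\mathcal A_z$ be the set of symmetric $d\times d$ matrices $A$ with $\|A\|_F=1$ and $\|A\|\le\sqrt{N/z}$ whose number $k$ of nonzero off-diagonal entries satisfies $h(k)\le2z$. Let $\mathcal N_z\subset\mathcal A_z$ be a smallest net of Frobenius radius $C_1^9/(2\pi)$. Write $\mathbb A=I_N\otimes A$.

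**Patterns.** A *pattern* is a list $B_1,\ldots,B_J$ of nonempty sets of cost at most $z$, in order of nonincreasing density, with $0\le J\le2L$. Let $S$ be their union, and define
$$o_{jt}=1\{(j,t)\notin S\},\qquad W_{jk}=\frac1N\sum_to_{jt}o_{kt}.$$
Put $\psi_0=1$, $\psi_l=\psi\{\delta(B_l)\}$, $r_l=z/\psi_l$ and $\rho_l=\sqrt{N\psi_l}$. Then $r_l$ is nondecreasing, $\rho_l$ is nonincreasing, and
$$r_0=z,\qquad\operatorname{len}(B_l)\le r_l,\qquad\rho_l\sqrt{r_l}=\sqrt{Nz}. \tag{2}$$

**Partial erasure.** Fix $A\in\mathcal N_z$ and a pattern. For $l\ge1$, let $P_l$ be the coordinate projection onto $B_l\setminus(B_1\cup\cdots\cup B_{l-1})$. Within the range of $P_l$, let $\Pi_l$ project onto the leading $\lfloor r_l\rfloor$ right singular vectors of $\mathbb AP_l$. If that range has smaller dimension, take $\Pi_l=P_l$. Ties are broken by a rule depending only on $A$ and $P_l$.

Put $Q_l=P_l-\Pi_l$ and $Q_0=I$. For $l\ge1$ we have $\|\mathbb AP_l\|_F^2\le N\delta(B_l)\le\rho_l^2$. Together with the definition of $\mathcal A_z$, this gives
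$$\|\mathbb AQ_l\|_F\le\rho_l,\qquad\|\mathbb AQ_l\|\le\rho_l/\sqrt{r_l},\qquad 0\le l\le J. \tag{3}$$
For $u=\operatorname{vec}(\operatorname{sign}X)$ and $v\in\mathbb R^{dN}$, define
$$\widetilde u=u-\sum_{l=1}^JQ_lu,\qquad
\|v\|_\star=\max\Big\{\max_{1\le l\le J}\frac{\|P_lv\|}{\sqrt{r_l}},\ \max_{0\le l\le J}\frac{\|Q_l\mathbb Av\|}{\rho_l}\Big\}.$$
Thus $\widetilde u$ equals $u$ outside $S$. Inside $S$ it keeps only the directions to which the quadratic form is most sensitive.

**Regularity.** Given a tuning constant $\lambda\ge1$, an array $X$ is *$z$-regular for $\Sigma$* if two requirements hold. First, for every $A\in\mathcal N_z$ and every pattern,
$$|\widetilde u^\top\mathbb A\widetilde u-N\langle A,W\circ T\rangle|\le\lambda\sqrt{Nz}, \tag{R1}$$
$$\|\widetilde u\|_\star\le\lambda, \tag{R2}$$
$$|v^\top\mathbb A\widetilde u|\le\lambda\sqrt{Nz}\,\|v\|_\star\quad\text{for all $v$ supported on $S$}. \tag{R3}$$
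Second, there is $\mu\in[1/\lambda,\lambda]^N$ such that, for every pattern and all $a,w\in\mathbb R^d$,
$$\Big|\frac1d\sum_{t,j,k}o_{jt}o_{kt}(a_j-a_k)w_j(|X_{jt}|-\sigma_j\mu_t)\Big|\le\lambda\sqrt{Nz}\,\|a\|\,\|w\|_\infty. \tag{R4}$$
The first requirement controls the correlations and the second controls the variances. Neither involves the covariance matrices of the other modes.

**Lemma 1.** *Suppose that every $\Sigma_k^*$ has spectrum in $[C_1,1/C_1]$. There is $\lambda_0=\lambda_0(C_1,M,L)\geq 1$ such that, for $\lambda\ge\lambda_0$ and each integer $z\ge d$, the clean array $X$ is $z$-regular for $\Sigma_m^*$ with probability at least $1-e^{-z}$.*

**Algorithm 1** Separable estimation from a corrupted array

1. **Input:** The array $Y$, the description length, and the constants $L$, $C_1$, $\lambda$.
2. **Search:** Find the smallest integer $z\ge d$ for which there are $\Sigma\in\mathcal C$ and an array $X'$ such that
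   - $h\{s(\Sigma)\}\le z$;
   - $Y$ is a $z$-corruption of $X'$;
   - $X'$ is $z'$-regular for $\Sigma$ for every integer $z'\ge z$.
3. **Output:** $\widehat\Omega_m=\Omega(\Sigma)$ for any such $\Sigma$, or $I_d$ if no $z$ qualifies.

Our bounds hold for every choice in step 3. The constraints are Borel, so a universally measurable choice exists.

### 3.2 Theoretical Properties

We use two conditions. The first is that of Min et al. (2022).

**Condition (C1).** *Bounded eigenvalues. The spectra of $\Sigma_1^*,\ldots,\Sigma_M^*$ lie in $[C_1,1/C_1]$.*

**Condition (C2).** *Tuning. The constant $\lambda$ is at least the $\lambda_0$ of Lemma 1.*

**Theorem 1.** *Under (C1) and (C2), there is $C=C(C_1,M,L,\lambda)$ such that the following holds for all $n\ge1$ and $x\ge0$. With probability at least $1-e^{-x}$, simultaneously for all $\omega\ge0$ and all $\omega$-corruptions $Y$ of $X$,*
$$\|\widehat\Omega_m-\Omega_m^*\|_F^2\le C\,\frac{p_m+s_m\log(ep_m^2/s_m)+\omega+x}{np_{-m}} .$$

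The main application is to blocks. A *tiling* cuts every sample into sub-arrays of size $\beta_1\times\cdots\times\beta_M$, where $\beta_k$ divides $p_k$. Its blocks have volume $b=\prod_k\beta_k$. Entries, fibers, slabs, patches and whole tensors all arise in this way.

In the *block model*, we are given $L$ tilings with volumes $b_1,\ldots,b_L$. From tiling $l$, a possibly randomized adversary selects a union of blocks of density at most $\varepsilon_l$ and overwrites it. We assume $\sum_l\varepsilon_l\le1/8$.

**Corollary 1.** *In the block model, there is a description length depending only on the tilings for which, under (C1) and (C2),*
$$\mathrm E\|\widehat\Omega_m-\Omega_m^*\|_F^2\le C\min\Big\{p_m,\ \frac{p_m+h(s_m)}{np_{-m}}+p_m\sum_{l=1}^L\frac{\varepsilon_l^2\log^2(e/\varepsilon_l)}{b_l}\Big\}.$$

**Theorem 2.** *Let $0\le s\le p_m(p_m-1)$ and $np_{-m}\ge\log(ep_m)$. There is $c=c(C_1,L)>0$ such that, in the block model,*
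$$\inf_{\widehat\Omega}\sup\mathrm E\|\widehat\Omega-\Omega_m^*\|_F^2\ge c\min\Big\{p_m,\ \frac{p_m+h(s)}{np_{-m}}+p_m\sum_{l=1}^L\frac{\varepsilon_l^2}{b_l}\Big\}.$$
*The supremum is over all adversaries and all models satisfying (C1) with $s_m\le s$. The bound holds even if the other $M-1$ factors are known.*

The dependence on the sample size, the dimensions, the sparsity and the block volumes is therefore optimal. The bounds agree up to constants when the sampling term dominates, and also when the nonzero $\varepsilon_l$ are bounded below.

We next compare with the theorem of Min et al. (2022), which concerns $\omega=0$. There Theorem 1 replaces $(p_m+s_m)\log p_m$ by $p_m+h(s_m)$. This is never of larger order, and it is smaller by a factor of order $\log p_m$ when $s_m\le p_m/\log p_m$ or $s_m\asymp p_m^2$. Their proof also splits the sample, which ours does not. The larger gain is that the same rate persists under every corruption with $\omega\lesssim p_m+h(s_m)$. By contrast, one overwritten entry can make their sample covariance matrix arbitrarily large.

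Two limitations remain. We do not close the factor $\log^2(e/\varepsilon_l)$ between the bounds. We also give no polynomial-time version of Algorithm 1, so on clean data the method of Min et al. (2022) remains the practical choice.

### 3.3 Connection with existing approaches

For clean tensors, Franks et al. (2026) and He & Cheng (2026) analyze the unpenalized maximum likelihood estimator without eigenvalue conditions. They treat neither sparsity nor corruption. Liu et al. (2025) extend the separable method to elliptical tensors. They assume $s_m=O(p_m)$, and their Frobenius bound is that of Min et al. (2022) plus a term $\sqrt{p_m+s_m}/p_m$.

For corrupted vectors, Chen et al. (2018) obtain optimal covariance rates when whole samples are contaminated. Ozminkowski et al. (2026) treat adversarially replaced samples under constraints on the covariance, with the same $\log^2(1/\varepsilon)$ gap as ours. For corrupted single entries, Loh & Tan (2018) obtain entrywise errors of order $\sqrt{\log p/n}+\varepsilon$. Their bounds do not improve when the bad entries cluster.

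Our contribution lies between these extremes and in their mixtures. To our knowledge, neither the product of density and description length nor the factor $1/b_l$ has been established for such corruption. Simply deleting the suspect cells does not give the product by a union bound. The Hanson–Wright inequality would contribute a term $\operatorname{len}(B)\|A\|$, which has no factor of the density. Partial erasure reduces the spectral norm to that in (3), and (R3) controls the directions that were kept. Related problems for quadratic statistics arise in robust mean testing (Canonne et al. 2023) and in random graphs with corrupted nodes (Acharya et al. 2022).

Several ideas are borrowed. Searching for a nearby well-behaved data set follows the resilience approach of Steinhardt et al. (2018). Weighting by code lengths follows Barron & Cover (1991) and Huang et al. (2011). Taking the smallest feasible $z$ is a form of the method of Lepski (1990). Splitting off independent noise to study Gaussian signs comes from Barber & Kolar (2018). Schur products were used for the sine transform by Wegkamp & Zhao (2016).

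## 4 Examples

We report no numerical experiments, and illustrate the bounds instead. For $q\times q\times q$ tensors and one tiling with density $\varepsilon$, Table 1 gives the contribution of corruption to the minimax squared error.

| Corrupted unit | Volume $b$ | Contribution |
|---|---|---|
| Entry | $1$ | $q\varepsilon^2$ |
| Cube of side $\beta$ | $\beta^3$ | $q\varepsilon^2/\beta^3$ |
| Fiber, in any direction | $q$ | $\varepsilon^2$ |
| Slab, in any direction | $q^2$ | $\varepsilon^2/q$ |
| Whole tensor | $q^3$ | $\varepsilon^2/q^2$ |

Table 1: Contribution of corruption, up to a factor $\log^2(e/\varepsilon)$.

If fibers fail in all three directions at once, the contribution is still free of $q$. This holds even when $n=1$.

The damaged regions need not follow a grid. Call a product of intervals within one sample a *box*. There are at most $np^2$ boxes. If $k$ is the least number of boxes whose union is $B$, then $\operatorname{len}(B)=k\log(2np^2)$ satisfies (1). By Theorem 1, overwriting $k$ boxes of unknown sizes and positions, with total density $\varepsilon\le1/8$, leaves the clean rate unchanged whenever
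$$k\,\psi(\varepsilon)\log(2np^2)\lesssim p_m+h(s_m).$$

# Supplementary Materials

## A Theoretical Analysis

Constants $C,c>0$ may change between lines and depend only on $C_1$, $M$ and $L$. In Sections A.2 and A.3 they may also depend on $\lambda$.

### A.1 Proof of Lemma 1

We use three published results. Here $g$ is a standard normal vector and $r\ge1$.

**(F1)** If $f$ is 1-Lipschitz, then $\mathrm E\exp[\theta\{f(g)-\mathrm Ef(g)\}]\le e^{\theta^2/2}$ for all $\theta$ (Boucheron et al. 2013, Theorem 5.5).

**(F2)** Let $\xi$ be a centered random vector and $F$ a fixed matrix. The Hanson–Wright inequality states that, with probability at least $1-e^{-r}$,
$$|\xi^\top F\xi-\mathrm E\,\xi^\top F\xi|\le C(\sqrt r\|F\|_F+r\|F\|). \tag{A.1}$$
It holds if $\xi$ has independent entries bounded by 2 (Rudelson & Vershynin 2013). It also holds if $\xi$ is a Lipschitz image of $g$, with $C$ depending on the Lipschitz constant (Adamczak 2015).

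**(F3)** Suppose that $\mathrm Ee^{v^\top\xi}\le e^{C\|v\|^2}$ for all $v$, and let $\mathcal W$ be a bounded symmetric set containing zero. With probability at least $1-e^{-r}$,
$$\sup_{v\in\mathcal W}|v^\top\xi|\le C\Big(\mathrm E\sup_{v\in\mathcal W}v^\top g+\sqrt r\sup_{v\in\mathcal W}\|v\|\Big). \tag{A.2}$$
This is Talagrand's comparison theorem in tail form (Vershynin 2018, Theorems 8.5.5 and 8.6.1). Taking for $\mathcal W$ the image of the unit ball under $F^\top$ gives
$$\|F\xi\|\le C(\|F\|_F+\sqrt r\|F\|). \tag{A.3}$$

**Proposition A.1.** *Under (C1), the vector $u=\operatorname{vec}(\operatorname{sign}X)$ satisfies (A.1)–(A.3), and its covariance $\Gamma$ has $\|\Gamma\|\le C$.*

*Proof.* The covariance of $\operatorname{vec}(X)$ has spectrum in $[C_1^M,C_1^{-M}]$. We may therefore write $\operatorname{vec}(X)=y+\tau g$, where $\tau^2=C_1^M$ and $y$ is centered normal and independent of $g$.

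The vector $\phi=\mathrm E(u\mid y)$ has entries $2\Phi(y_i/\tau)-1$, where $\Phi$ is the standard normal distribution function. It is thus a centered $C$-Lipschitz image of a standard normal vector. Given $y$, the entries of $\zeta=u-\phi$ are independent, centered and bounded by 2. Hoeffding's lemma and (F1) give
$$\mathrm Ee^{v^\top u}\le e^{\|v\|^2/2}\,\mathrm Ee^{v^\top\phi}\le e^{C\|v\|^2}.$$
Hence $\|\Gamma\|\le C$, and (F3) applies to both $u$ and $\phi$.

For (A.1) we may take $F$ symmetric. Since $u_i^2=1$, we may also delete its diagonal, which at most doubles $\|F\|$. Expand
$$u^\top Fu=\phi^\top F\phi+2\zeta^\top F\phi+\zeta^\top F\zeta .$$
The last two terms have conditional mean zero. Apply (F2) to the first term, and conditionally to the third. By Hoeffding's inequality, the second is at most $C\sqrt r\|F\phi\|$ in absolute value, and (A.3) bounds $\|F\phi\|$. Replacing $r$ by $3r$ absorbs the four exceptional events. □

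*Proof of Lemma 1.*

**Step 1: the union bound.** Let $k_0\le d^2$ be the largest integer with $h(k_0)\le2z$. Matrices in $\mathcal A_z$ have at most $e^{h(k_0)}\le e^{2z}$ possible off-diagonal supports. Each support gives a space of dimension at most $d+k_0\le3z$. The volume bound for nets yields $|\mathcal N_z|\le e^{Cz}$.

Also fix $1/4$-nets of the Euclidean and maximum-norm unit balls of $\mathbb R^d$, each in its own norm. Each has at most $9^d\le9^z$ points.

For $0\le l\le2L$, a *configuration of depth $l$* consists of a pattern $B_1,\ldots,B_l$ together with either a matrix $A\in\mathcal N_z$ or a pair $(a,w)$ from these two nets. For each configuration we use at most five concentration inequalities, all with $r=C_2r_l$. By (2),
$$C_2r_l\ge(C_2-2L)z+\sum_{i\le l}\operatorname{len}(B_i)\qquad\text{for }C_2\ge2L .$$
By (1), the total failure probability is at most $5(2L+1)e^{Cz-(C_2-2L)z}$. This is below $e^{-z}$ for a large constant $C_2$.

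We work on the event that none of these inequalities fails. Each inequality used at depth $l$ will involve only $B_1,\ldots,B_l$, and not the later sets of the pattern.

**Step 2: proof of (R1).** Let $H_0=I$ and $H_l=I-Q_1-\cdots-Q_l$. These are orthogonal projections, and $\widetilde u=H_Ju$. Put $F_0=\mathbb A$ and
$$F_l=H_l\mathbb AH_l-H_{l-1}\mathbb AH_{l-1}=-Q_l\mathbb AH_l-H_{l-1}\mathbb AQ_l\qquad(l\ge1).$$
By (3), $\|F_l\|_F\le2\rho_l$ and $\|F_l\|\le2\rho_l/\sqrt{r_l}$. Apply (A.1) to $F_l$ at depth $l$ and sum over $l$. By (2),
$$|\widetilde u^\top\mathbb A\widetilde u-\operatorname{tr}(H_J\mathbb AH_J\Gamma)|\le C\sqrt{Nz}.$$

It remains to identify the mean. Write $H_J=O+\Pi$, where $O$ projects onto the cells outside $S$ and $\Pi=\sum_{l\geq 1}\Pi_l$. Then
$$H_J\mathbb AH_J-O\mathbb AO=\Pi\mathbb AH_J+O\mathbb A\Pi .$$
Each $\mathbb A\Pi_l$ has rank at most $r_l$ and Frobenius norm at most $\rho_l$. Its nuclear norm is therefore at most $\sqrt{Nz}$. As $\|\Gamma\|\le C$, replacing $H_J$ by $O$ changes the trace by at most $C\sqrt{Nz}$. Finally, Sheppard's formula gives
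$$\operatorname{tr}(O\mathbb AO\Gamma)=\sum_{t,j,k}o_{jt}o_{kt}A_{jk}T_{jk}=N\langle A,W\circ T\rangle .$$

**Step 3: proof of (R2).** At depth $l$, (A.3) and (3) give
$$\|\Pi_lu\|\le C\sqrt{r_l}\quad(l\ge1),\qquad\|\mathbb AQ_lu\|\le C\rho_l,\qquad\|Q_l\mathbb AH_lu\|\le C\rho_l .$$
We have $P_l\widetilde u=\Pi_lu$ and
$$Q_l\mathbb A\widetilde u=Q_l\mathbb AH_lu-\sum_{i>l}Q_l\mathbb AQ_iu .$$
Since $\rho_i\le\rho_l$ for $i>l$, it follows that $\|\widetilde u\|_\star\le C$.

**Step 4: proof of (R3).** Let $\mathcal V$ be the set of sums of at most $2L$ vectors, each supported on some nonempty set $B$ and of squared norm at most $z/\psi\{\delta(B)\}$. The set $\mathcal V$ does not depend on the pattern. Consequently
$$\mathcal W_l=\{Q_l\mathbb Av:\ v\in\mathcal V,\ \|Q_l\mathbb Av\|\le\rho_l\}$$
depends only on the configuration of depth $l$. We bound its Gaussian width.

Let $A_j$ be row $j$ of $A$. Entry $(j,t)$ of $\mathbb AQ_lg$ can be written as $\|A_j\|\gamma_{jt}$, where $\gamma_{jt}$ is centered normal with variance at most one. Put $Z_j=N^{-1}\sum_t\exp(\gamma_{jt}^2/4)$, so that $Z_j\ge1$ and $\mathrm EZ_j\le\sqrt2$.

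For any set $B$ of density $\delta>0$, the inequality $y\le\log(1/\delta)+\delta e^y$ gives
$$\frac14\sum_{t:(j,t)\in B}\gamma_{jt}^2\le N\delta\log(1/\delta)+N\delta Z_j\le N\psi(\delta)Z_j .$$
Let $Z=\sum_j\|A_j\|^2Z_j$, so that $\mathrm EZ\le\sqrt2$. For all $B$ at once, the restriction of $\mathbb AQ_lg$ to $B$ has squared norm at most $4N\psi\{\delta(B)\}Z$. By the Cauchy–Schwarz inequality,
$$\mathrm E\sup_{v\in\mathcal V}v^\top\mathbb AQ_lg\le4L\sqrt{Nz}\;\mathrm E\sqrt Z\le5L\sqrt{Nz}.$$
Now (A.2) at depth $l$ shows that $|y^\top u|\le C\sqrt{Nz}$ for all $y\in\mathcal W_l$.

Let $v$ be supported on $S$ with $\|v\|_\star\le1$. Then $v=\sum_{l\geq 1}P_lv\in\mathcal V$, and $Q_l\mathbb Av\in\mathcal W_l$ for every $l$. Hence
$$|v^\top\mathbb A\widetilde u|\le\sum_{l=0}^J|(Q_l\mathbb Av)^\top u|\le C\sqrt{Nz}.$$
The general case follows by homogeneity.

**Step 5: proof of (R4).** Take $\mu_t=(2\Psi_{tt}/\pi)^{1/2}$. Then $\mathrm E|X_{jt}|=\sigma_j\mu_t$ and $c\le\mu_t\le C$. The sum in (R4) is bilinear in $(a,w)$. At the price of a factor 2, it suffices to bound it on the two nets.

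Let $o^{(l)}$ be the indicator of the complement of $B_1\cup\cdots\cup B_l$. Put $f^{(-1)}=0$ and
$$f^{(l)}_{jt}=\frac{w_j}d\sum_ko^{(l)}_{jt}o^{(l)}_{kt}(a_j-a_k)\qquad(l\ge0).$$
For $l\ge1$ and fixed $j,k$, the product of indicators changes between stages $l-1$ and $l$ for at most $2N\delta(B_l)$ values of $t$. Also $d^{-1}\sum_{j,k}(a_j-a_k)^2\le2$. Jensen's inequality therefore gives
$$\|f^{(l)}-f^{(l-1)}\|_F\le2\rho_l ,$$
and this holds for $l=0$ as well.

The function $X\mapsto\langle f^{(l)}-f^{(l-1)},|X|\rangle$ is thus $2\rho_l$-Lipschitz. By (F1) at depth $l$, it lies within $C\rho_l\sqrt{r_l}=C\sqrt{Nz}$ of its mean. Summing over $l$ proves (R4).

Choosing $\lambda_0$ larger than all the constants above, including $1/c$, completes the proof. □

### A.2 Proof of Theorem 1

The theorem follows from Lemma 1 and a deterministic comparison.

**Proposition A.2.** *Let $\Sigma,\Sigma'\in\mathcal C$ satisfy $h\{s(\Sigma)\}\le z$ and $h\{s(\Sigma')\}\le z$. Let $X$ and $X'$ be $z$-regular for $\Sigma$ and $\Sigma'$, respectively. If some array is a $z$-corruption of both, then*
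$$\|\Omega(\Sigma)-\Omega(\Sigma')\|_F^2\le Cz/N .$$

*Proof.* Merge the two lists of corrupted sets, discard empty sets, and sort by density. This gives a pattern with $X=X'$ outside $S$ and $\delta(S)\le1/4$. In particular $W_{jk}\ge1/2$. Primes mark quantities belonging to $X'$ or $\Sigma'$.

**Step 1: sign covariances.** For $A\in\mathcal N_z$, the vector $v=\widetilde u-\widetilde u'$ is supported on $S$. By (R2), $\|v\|_\star\le2\lambda$. By (R3),
$$|\widetilde u^\top\mathbb A\widetilde u-\widetilde u'^\top\mathbb A\widetilde u'|=|v^\top\mathbb A(\widetilde u+\widetilde u')|\le4\lambda^2\sqrt{Nz}.$$
Together with (R1), this gives
$$|\langle A,W\circ(T-T')\rangle|\le6\lambda^2\sqrt{z/N}\qquad\text{for all }A\in\mathcal N_z. \tag{A.4}$$

**Step 2: inverse correlations.** Let $\kappa=C_1^{-2}$ and $\Delta=R'^{-1}-R^{-1}$. Both correlation matrices have spectrum in $[1/\kappa,\kappa]$, and $R-R'=R\Delta R'$. Hence
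$$\|\Delta\|\le\kappa,\qquad\langle\Delta,R-R'\rangle\ge\kappa^{-2}\|\Delta\|_F^2,\qquad\|R-R'\|_F\le\kappa^2\|\Delta\|_F .$$
Their off-diagonal entries are at most $1-1/\kappa$ in absolute value. On that range $(2/\pi)\arcsin$ is $\sqrt\kappa$-Lipschitz, so
$$\|W\circ(T-T')\|_F\le\kappa^{5/2}\|\Delta\|_F. \tag{A.5}$$

We now build a test matrix from $\Delta$. Schur's inequality states that $\|V\circ F\|\le\max_jV_{jj}\,\|F\|$ when $V$ is positive semidefinite. Since $R=\sin(\pi T/2)$,
$$R-R'=G\circ(T-T'),\qquad G=\frac\pi2\int_0^1\cos\Big[\frac\pi2\{\theta T+(1-\theta)T'\}\Big]d\theta .$$
Each $\theta T+(1-\theta)T'$ is a correlation matrix. Expanding the cosine in its power series therefore gives
$$\|G\circ F\|\le\frac\pi2\cosh\Big(\frac\pi2\Big)\|F\|\le4\|F\| .$$

Next let $V_{jk}=N^{-1}\sum_t(1-o_{jt})(1-o_{kt})$. This matrix is positive semidefinite with diagonal at most $1/4$, and $1-W_{jk}=V_{jj}+V_{kk}-V_{jk}$. Entrywise multiplication by $1-W$ thus multiplies spectral norms by at most $3/4$. By the geometric series, entrywise division by $W$ multiplies them by at most 4.

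Define $D_{jk}=G_{jk}\Delta_{jk}/W_{jk}$. Then $D$ is symmetric, and
$$\|D\|\le16\kappa,\qquad\|D\|_F\le\pi\|\Delta\|_F,\qquad\langle D,W\circ(T-T')\rangle\ge\kappa^{-2}\|\Delta\|_F^2. \tag{A.6}$$
The last inequality and (A.5) imply $\|\Delta\|_F\le\kappa^{9/2}\|D\|_F$. So if $\|D\|_F<16\kappa\sqrt{z/N}$, we already have
$$\|\Delta\|_F\le C\sqrt{z/N}. \tag{A.7}$$

Otherwise $D/\|D\|_F$ has spectral norm at most $\sqrt{N/z}$. It has at most $s(\Sigma)+s(\Sigma')$ nonzero off-diagonal entries, and $h$ is increasing and subadditive. It therefore belongs to $\mathcal A_z$. Choose $A\in\mathcal N_z$ within $\kappa^{-9/2}/(2\pi)$ of it. By (A.5) and (A.6),
$$\langle A,W\circ(T-T')\rangle\ge\frac{\|\Delta\|_F}{\pi\kappa^2}-\frac{\|\Delta\|_F}{2\pi\kappa^2}.$$
Now (A.4) gives (A.7) in this case too.

**Step 3: variances.** Let $y_j=\sigma_j/\sigma_j'$, with average $\bar y$. Apply (R4) to both arrays with $a_j=y_j-\bar y$ and $w_j=1/\sigma_j'$. The terms containing the data are the same for $X$ and $X'$. The centering term for $X'$ vanishes, since $a_j-a_k$ is antisymmetric. The centering term for $X$ is
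$$\frac1{2d}\sum_{t,j,k}\mu_to_{jt}o_{kt}(a_j-a_k)^2\ge\frac{N}{2\lambda}\|a\|^2 ,$$
where we used $W_{jk}\ge1/2$ and $\sum_ja_j=0$. It is also at most $2\lambda C_1^{-1/2}\sqrt{Nz}\,\|a\|$. Hence $\|a\|\le C\sqrt{z/N}$.

**Step 4: normalization.** We have
$$(\Sigma^{-1})_{jk}=\frac{(R^{-1})_{jk}}{\sigma_j\sigma_k},\qquad(\Sigma'^{-1})_{jk}=\frac{y_jy_k(R'^{-1})_{jk}}{\sigma_j\sigma_k}.$$
All $\sigma_j$ and $y_j$ lie in $[c,C]$, and $\|R^{-1}\|,\|R'^{-1}\|\le\kappa$. Therefore
$$\|\Sigma'^{-1}-\bar y^2\Sigma^{-1}\|_F\le C(\|\Delta\|_F+\|a\|)\le C\sqrt{z/N}.$$
For nonzero matrices $F$ and $F'$,
$$\Big\|\frac F{\|F\|_F}-\frac{F'}{\|F'\|_F}\Big\|_F\le\frac{2\|F-F'\|_F}{\|F'\|_F}.$$
Take $F=\bar y^2\Sigma^{-1}$ and $F'=\Sigma'^{-1}$, and use $\|\Sigma'^{-1}\|_F\ge C_1\sqrt d$. □

*Proof of Theorem 1.* By Lemma 1, the array $X$ is $z$-regular for $\Sigma_m^*$ for all integers $z\ge d+x$, except with probability at most $\sum_{z\ge d+x}e^{-z}\le e^{-x}$. This event depends on the clean data only.

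On this event, let $Y$ be any $\omega$-corruption of $X$, and put $z_*=\lceil d+h(s_m)+\omega+x\rceil$. The pair $(\Sigma_m^*,X)$ is feasible in Algorithm 1 at $z_*$. The selected pair is therefore feasible at some $z\le z_*$, and hence also at $z_*$. Apply Proposition A.2 to the two pairs with $z=z_*$. □

### A.3 Proof of Corollary 1

Tiling $l$ has $K_l=dN/b_l$ blocks. To a union of $k\ge1$ of them, assign the length
$$\log L+k+\log\binom{K_l}k .$$
If a set is such a union in several tilings, take the smallest value. Give all other sets infinite length. Since $\sum_{k\ge1}e^{-k}<1$, condition (1) holds.

If the union has density at most $\varepsilon_l$, then $k/K_l\le\varepsilon_l$. Each of $1$, $k$ and $\log\binom{K_l}k$ is at most $K_l\psi(k/K_l)$. The cost of the union is therefore at most $(2+\log L)K_l\psi(\varepsilon_l)^2$.

Insert this in Theorem 1 and integrate over $x$. The bound $Cp_m$ holds because both matrices have Frobenius norm $\sqrt d$. □

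### A.4 Proof of Theorem 2

Set $\Sigma_k^*=I$ for $k\ne m$. It suffices to prove a lower bound for each term separately, truncated at $d$. We use Assouad's and Fano's lemmas (Tsybakov 2009, Chapter 2). We also use the elementary bound
$$\mathrm{KL}\big\{N(0,(I+F)^{-1})\,\big\|\,N(0,I)\big\}\le\|F\|_F^2\qquad\text{for symmetric $F$ with }\|F\|\le1/2. \tag{A.8}$$
All perturbations below are small enough for (C1) and (A.8) to hold.

**Step 1: the term $d/N$.** Group the rows into *bands* of equal size at least two. The bands will be either consecutive pairs, with at most one row left over, or a partition of all the rows. Fix a vector $\chi$ on a band with equally many entries $1$ and $-1$ and at most one zero. For a sign vector $\tau$ with one entry per band, let
$$\Sigma_\tau^{-1}=I+\theta\operatorname{diag}(\tau_1\chi,\tau_2\chi,\ldots),$$
with no perturbation on a leftover row.

These matrices have a common Frobenius norm, at most $\sqrt{2d}$, and at least $2d/3$ diagonal entries are perturbed. Suppose that changing one sign moves the law of $Y$ by at most $1/2$ in total variation. Under the uniform prior, any rule then misidentifies each sign with probability at least $1/4$. This is Assouad's argument, and it gives a risk of at least $d\theta^2/12$.

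Take pairs as bands, no corruption, and $\theta=c/\sqrt N$. The total variation condition follows from (A.8) and Pinsker's inequality. This gives the bound $cd/N$.

**Step 2: the term $d\varepsilon^2/b$.** Fix a tiling with volume $b$, density bound $\varepsilon>0$, and side $\beta$ along mode $m$. If $\beta\ge2$, take its groups of $\beta$ rows as bands. If $\beta=1$, take pairs. Each row meets $K=N\beta/b$ blocks, and each band contains at most $2K$ blocks.

Put $\theta=c\varepsilon/\sqrt b$. The entries of $X$ are independent. By (A.8) and Pinsker's inequality, each block is within $\varepsilon/8$ of standard normal in total variation. Couple $X$ with a standard normal array $X^0$, independently over blocks, so that each block differs with probability at most $\varepsilon/8$.

In each band, the adversary replaces $X$ by $X^0$ if at most $\varepsilon K$ blocks differ, and otherwise does nothing. The overwritten set has density at most $\varepsilon$. By Markov's inequality, each observed band is within $1/4$ of standard normal in total variation.

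The observed bands are independent, and the law of each depends only on its own sign. Changing one sign therefore moves the law of $Y$ by at most $1/2$. Step 1 gives the bound $cd\varepsilon^2/b$.

**Step 3: the term $h(s)/N$.** If $d<512$ or $s<2$, then $h(s)\le Cd$ and Step 1 suffices. Otherwise we may assume $2\le s\le d^2/1024$, since this truncation changes $h(s)$ by at most a constant factor. Put
$$k=\lceil s/d\rceil,\qquad q=\lfloor d/(2k)\rfloor,\qquad r=\lceil s/(8k^2)\rceil,\qquad\nu=k^2r .$$
Either $k=1$ or $s/d\le k\le2s/d$. In both cases,
$$q\ge256,\qquad r\le q/2,\qquad s/8\le\nu\le s/2,\qquad\log q\ge c\log(ed^2/s).$$

Among the $d$ vertices, choose $k$ left classes of size $r$ and $k$ right classes of size $q$, all disjoint. Join each left class to each right class by an injection. The resulting graph is bipartite, has $\nu$ edges, and has degree at most $k$.

There are at least $(q/2)^\nu$ such graphs, and each is encoded by a word of length $\nu$ over $q$ letters. A Hamming ball of radius $\nu/2$ contains at most $2^\nu q^{\nu/2}$ words. Greedy selection thus gives at least $(\sqrt q/4)^\nu\ge q^{\nu/4}$ graphs, any two of which differ in at least $\nu$ edges.

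Every graph has a signed adjacency matrix whose largest eigenvalue is at most the spectral radius of its universal cover (Marcus et al. 2015). For degree at most $k$, that radius is at most $2\sqrt k$. Signed bipartite graphs have symmetric spectra. Each selected graph therefore has a signed adjacency matrix $\Lambda$ with $\|\Lambda\|\le2\sqrt k$.

Take $\Sigma^{-1}=I+\theta\Lambda$, with $\theta^2=c\min\{1/k,(\log q)/N\}$ and no corruption. These matrices have at most $s$ nonzero off-diagonal entries and a common squared Frobenius norm $d+2\nu\theta^2\le2d$. The normalized targets are thus at squared distance at least $\nu\theta^2$ from one another.

By (A.8), each data law has divergence at most $2N\nu\theta^2$ from the standard normal law. For small $c$, this is at most a quarter of the logarithm of the number of hypotheses. That number is at least four, so Fano's lemma gives an error probability of at least $1/4$. The risk is therefore at least
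$$c\nu\theta^2\ge c\min\{s,\ d,\ h(s)/N\}.$$
Finally, $N\ge\log(ed)$ implies $h(s)/N\le2s$, so the term $s$ can be dropped from the minimum. □
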